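\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\SA}{\mathcal{S}_{\mathrm{A}}(\Delta)}
\newcommand{\SD}{\mathcal{S}_{\mathrm{D}}(\alpha)}
\newcommand{\hSA}{\hat{\mathcal{S}}_{\mathrm{A}}(\Delta)}
\newcommand{\hSD}{\hat{\mathcal{S}}_{\mathrm{D}}(\alpha)}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\uA}{\underline{\mathbf{A}}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Asymptotic Nash Equilibrium for the $M$-ary Sequential Adversarial Hypothesis Testing Game}
\author{Claude}
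\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the game of Pan, Li, and Tan in which a decision maker tests $M$ hypotheses sequentially while an adversary corrupts the samples. Their main theorem states that a sequential Hoeffding test and a tuple of divergence-minimizing channels form an asymptotic Nash equilibrium. We give a short, self-contained proof for the same strategies under the same assumptions. The inequality that controls the errors of the test, applied to two disjoint compact sets, also gives the sharp bound on its expected stopping time against all adversaries at once. This one step replaces the almost sure convergence, stochastic equicontinuity, uniform integrability, and uniform convergence arguments of the original proof. The same step yields an asymptotic Nash equilibrium when the adversary does not know the hypothesis, a case that the original paper leaves open.
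\end{abstract}

\section{Introduction}

A sequential test draws samples until it has enough evidence to decide. An adversary who can corrupt the samples can make the hypotheses look more alike and so delay the decision. Pan, Li, and Tan~\cite{PLT} model this conflict as a zero-sum game and identify an equilibrium in the limit where the permitted error probability $\alpha$ tends to zero.

The main difficulty in their theorem is one of uniformity. The adversary may choose its strategy as a function of $\alpha$, so it is not enough to know the limiting performance of the test against each fixed strategy. Our purpose is to show that the required uniform bound can be proved directly, in a few lines, without first finding these limits.

\subsection{Related Works}

The closest work is~\cite{PLT} itself, which contains the only earlier proof of the theorem that we know. Its analysis of the stopping time $T^*$ has four stages. First, the method of types and a variational formula for the Bhattacharyya distance give a tail bound. Second, the strong law of large numbers and a stochastic Arzel\`a--Ascoli lemma give the almost sure limit of $T^*/\log(1/\alpha)$. Third, a uniform integrability computation turns this into convergence in mean. Fourth, an appendix shows that the convergence is uniform over the adversary's strategies.

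The tools that we use are classical. The lower bound on the sample size is due to Wald~\cite{Wald}. The test is a sequential generalized likelihood ratio test of the kind studied by Schwarz~\cite{Schwarz}. Bounding an expected stopping time by a deterministic time plus a summable tail goes back at least to Chernoff~\cite{Chernoff}. Garivier and Kaufmann~\cite{GK} use this device for best arm identification. They work in a neighborhood of one fixed instance, with separate deviation inequalities for the errors and for the delay, and with a lemma that inverts the threshold. Tail bounds for stopping times by the method of types also appear in Haghifam, Tan, and Khisti~\cite{HTK}. The exponent in our tail bound is a worst-case version of that of Hoeffding~\cite{Hoeffding} for fixed-length tests.

Several recent papers treat neighboring problems. Modak, Bakshi, Dey, and Prabhakaran~\cite{MBDP} allow an adaptive adversary for two closed convex hypotheses. They analyze a different test, and convexity enters their proof through the Pythagorean inequality. Agrawal, Ram, and Ramdas~\cite{ARR}, Shekhar~\cite{Shekhar}, and Degenne and Serr\'e~\cite{DS} obtain the optimal first-order sample size for composite nulls at a fixed alternative. The theorem of~\cite{PLT} requires a bound for one specified test that is uniform over sets which need not be convex.

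\subsection{Main Contributions}

\begin{itemize}
\item We prove~\cite[Theorem~1]{PLT} in full. The four stages above are replaced by the single chain of implications~\eqref{eq:chain}. It reuses the deviation inequality already needed for the error probability, and its constants do not depend on the adversary's strategy. The proof uses no probabilistic limit theorem, no convexity of the strategy sets, and no lemma from~\cite{PLT}.
\item As a by-product, we obtain an asymptotic Nash equilibrium in pure strategies when the adversary must use one channel under all hypotheses. This answers a question raised in~\cite[Section~VII]{PLT}.
\end{itemize}

\subsection{Paper Outline}

Section~\ref{sec:pre} proves the elementary facts that we need, and Section~\ref{sec:form} describes the game. The theorem and its proof are in Section~\ref{sec:main}. Section~\ref{sec:na}, on which that proof does not depend, treats the non-aware adversary. Section~\ref{sec:con} concludes.

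\section{Preliminaries}\label{sec:pre}

\subsection{Distributions and Types}

Let $\calX$ be an alphabet with $K<\infty$ letters, and let $\calP(\calX)$ be the compact set of distributions on it. Logarithms are natural. For $R$ of full support, the divergence $D(P\|R)=\sum_x P(x)\log\frac{P(x)}{R(x)}$ is jointly continuous in $(P,R)$, and it is positive unless $P=R$.

Under $\bbP_Q$, the samples $Y_1,Y_2,\ldots$ are i.i.d.\ with law $Q$. We write $\hat Q_n$ for the type (empirical distribution) of the first $n$ samples. For $Q$ of full support, $n\ge1$, and real $t$,
\begin{equation}\label{eq:types}
\bbP_Q\big(D(\hat Q_n\|Q)\ge t\big)\le (n+1)^K e^{-nt}.
\end{equation}
This is the usual bound from the method of types~\cite[Theorem~11.2.1]{CT}. To prove it, note that a sequence $y^n$ of type $P$ satisfies $Q^n(y^n)=e^{-nD(P\|Q)}P^n(y^n)$. Summing over these sequences gives $\bbP_Q(\hat Q_n=P)\le e^{-nD(P\|Q)}$, and there are at most $(n+1)^K$ types.

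\subsection{Sequential Tests}

Let $M\ge2$ and $[M]=\{1,\ldots,M\}$. A test $\Phi=(T,\delta)$ consists of a stopping time $T\ge1$ for the samples and a decision $\delta\in[M]$ determined by $Y_1,\ldots,Y_T$. Events that refer to $\delta$ are understood to include the condition $T<\infty$.

Suppose that $Q$ and $R$ have full support and $\bbE_Q[T]<\infty$. The stopped log-likelihood ratio
\[
S:=\sum_{k\ge1}\one\{T\ge k\}\log\frac{Q(Y_k)}{R(Y_k)}
\]
satisfies two identities of Wald:
\begin{align}
\bbE_Q[S]&=D(Q\|R)\,\bbE_Q[T],\label{eq:wald}\\
\bbE_Q\big[e^{-S}\one\{\delta=j\}\big]&=\bbP_R(\delta=j),\qquad j\in[M].\label{eq:com}
\end{align}
For~\eqref{eq:wald}, take expectations term by term, using that $\{T\ge k\}$ is independent of $Y_k$. The interchange is valid because $\log(Q/R)$ is bounded and $\bbE_Q[T]<\infty$. For~\eqref{eq:com}, sum the equality $Q^n(y^n)e^{-S}=R^n(y^n)$ over all finite sequences $y^n$ at which the test stops and decides $j$.

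\section{Problem Formulation}\label{sec:form}

We recall the model of~\cite{PLT}. Under hypothesis $H_i$, $i\in[M]$, a source emits i.i.d.\ letters with a known law $P_i$. The adversary sends them through a memoryless channel, given by a $K\times K$ stochastic matrix $\bA_i$, so that the observed samples have law $P_i\bA_i$. For a distortion measure $d$ and a budget $\Delta$, the permitted channels and the resulting laws form the nonempty sets
\begin{align*}
\calA_i&:=\{\bA: d(P_i,P_i\bA)\le\Delta\},\\
\calQ_i&:=\{P_i\bA:\bA\in\calA_i\}.
\end{align*}
The standing assumptions of~\cite[Section~III]{PLT} are that these laws have full support and that laws arising under different hypotheses are separated in divergence. Of the second assumption, we use only that $\calQ_1,\ldots,\calQ_M$ are pairwise disjoint. Throughout, $\alpha\in(0,1)$ and
\[
L:=\log(1/\alpha).
\]

\begin{definition}
Given positive weights $\lambda_1,\ldots,\lambda_M$, the game is specified as follows.
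\begin{itemize}
\item The adversary picks $\uA=(\bA_1,\ldots,\bA_M)$ from $\SA:=\calA_1\times\cdots\times\calA_M$.
\item The decision maker picks a test from the set $\SD$ of tests with $\bbE_Q[T]<\infty$ and $\bbP_Q(\delta\ne i)\le\alpha$ for all $i\in[M]$ and $Q\in\calQ_i$.
\item The decision maker maximizes, and the adversary minimizes, the payoff
\[
u_\alpha(\Phi,\uA):=\sum_{i=1}^M\lambda_i\frac{L}{\bbE_{P_i\bA_i}[T]}.
\]
\end{itemize}
\end{definition}

\begin{definition}[Asymptotic Nash Equilibrium]\label{def:ne}
A family of profiles $(\Phi^*,\uA^*)\in\SD\times\SA$, indexed by $\alpha$, is an asymptotic Nash equilibrium if the following limits exist and satisfy
\begin{align*}
\lim_{\alpha\to0^+}u_\alpha(\Phi^*,\uA^*)&\ge\lim_{\alpha\to0^+}\Big[\sup_{\Phi\in\SD}u_\alpha(\Phi,\uA^*)\Big],\\
\lim_{\alpha\to0^+}u_\alpha(\Phi^*,\uA^*)&\le\lim_{\alpha\to0^+}\Big[\inf_{\uA\in\SA}u_\alpha(\Phi^*,\uA)\Big].
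\end{align*}
\end{definition}

\section{Main Results}\label{sec:main}

We first describe the strategies proposed in~\cite{PLT}. Assume that $\SA$ is compact. Then so is each $\calQ_i$, being a continuous image of it. For $P\in\calP(\calX)$, define
\[
f_i(P):=\min_{j\ne i}\,\min_{R\in\calQ_j}D(P\|R),
\qquad D_i:=\min_{Q\in\calQ_i}f_i(Q).
\]
The function $f_i$ is continuous, since it is the minimum of a jointly continuous function over a fixed compact set. The minima are attained, so disjointness gives $D_i>0$.

Fix any $\zeta\in(0,1)$; the choice in~\cite{PLT} is $0.85$. With $C:=\sum_{n\ge1}e^{-n^{1-\zeta}}$, the threshold is
\[
\gamma_n:=\frac{\log(C/\alpha)}{n}+\frac1{n^\zeta}+\frac{K\log(n+1)+\log(M-1)}{n}.
\]
The test $\Phi^*=(T^*,\delta^*)$ stops at
\begin{equation}\label{eq:test}
T^*:=\inf\Big\{n\ge1:\max_{i\in[M]}f_i(\hat Q_n)\ge\gamma_n\Big\}
\end{equation}
and declares an index $i$ with $f_i(\hat Q_{T^*})\ge\gamma_{T^*}$, breaking ties in any way. The adversary's strategy $\uA^*$ consists of any minimizers
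\begin{equation}\label{eq:adv}
\bA_i^*\in\operatorname*{arg\,min}_{\bA\in\calA_i}f_i(P_i\bA),\qquad i\in[M],
\end{equation}
so that $f_i(P_i\bA_i^*)=D_i$.

\begin{theorem}[Pan, Li, and Tan~\cite{PLT}]\label{thm:main}
Let $\SA$ be compact. For all positive weights, the profile $(\Phi^*,\uA^*)$ given by~\eqref{eq:test} and~\eqref{eq:adv} is an asymptotic Nash equilibrium. Its payoff converges, as $\alpha\to0^+$, to
\[
V:=\sum_{i=1}^M\lambda_iD_i
=\sum_{i=1}^M\lambda_i\min_{j\ne i}\min_{\bA_j\in\calA_j}D(P_i\bA_i^*\|P_j\bA_j).
\]
\end{theorem}

The proof has three parts. Part~1 is the union bound used in~\cite{PLT}. Part~2 contains the simplification. Part~3 is Wald's lower bound, which we derive from Jensen's inequality in the manner of the Donsker--Varadhan variational formula.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $i\in[M]$.

\emph{Part 1: The error probability of $\Phi^*$.}
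Let $Q\in\calQ_i$. If the test declares some $j\ne i$ at time $n$, then $D(\hat Q_n\|Q)\ge f_j(\hat Q_n)\ge\gamma_n$. Hence, by~\eqref{eq:types},
\begin{equation}\label{eq:error}
\bbP_Q(\delta^*\ne i)\le\sum_{n\ge1}(n+1)^Ke^{-n\gamma_n}=\frac{\alpha}{M-1}\le\alpha.
\end{equation}

\emph{Part 2: The delay of $\Phi^*$ against all adversaries.}
Fix $0<r<s<D_i$. The nonempty compact sets $\{P:f_i(P)\le s\}$ and $\calQ_i$ are disjoint, so
\[
\eta:=\min\{D(P\|Q): f_i(P)\le s,\ Q\in\calQ_i\}>0.
\]
The sequence $\gamma_n-L/n$ does not depend on $\alpha$ and tends to zero. Choose $n_0$ so that it is at most $s-r$ for $n\ge n_0$. Then for all $n\ge n_0+L/r$ we have $\gamma_n\le s$, and therefore, for every $Q\in\calQ_i$,
\begin{equation}\label{eq:chain}
T^*>n\ \Longrightarrow\ f_i(\hat Q_n)\le s\ \Longrightarrow\ D(\hat Q_n\|Q)\ge\eta.
\end{equation}
In the sum $\bbE_Q[T^*]=\sum_{n\ge0}\bbP_Q(T^*>n)$, bound these terms by~\eqref{eq:types} and the earlier terms by one. This gives
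\begin{equation}\label{eq:delay}
\bbE_Q[T^*]\le\frac Lr+n_0+1+\sum_{n\ge1}(n+1)^Ke^{-n\eta}.
\end{equation}
The terms after $L/r$ are finite and depend on neither $\alpha$ nor $Q$. With~\eqref{eq:error}, this shows that $\Phi^*\in\SD$ for every $\alpha$. Letting $\alpha\to0^+$ and then $r\uparrow D_i$, we also obtain
\begin{equation}\label{eq:ach}
\liminf_{\alpha\to0^+}\ \inf_{Q\in\calQ_i}\frac{L}{\bbE_Q[T^*]}\ge D_i.
\end{equation}

\emph{Part 3: The converse and the equilibrium.}
Let $(T,\delta)\in\SD$ and $Q\in\calQ_i$. Choose $R\in\bigcup_{j\ne i}\calQ_j$ with $D(Q\|R)=f_i(Q)$. Then $\bbP_Q(\delta=i)\ge1-\alpha$ and $\bbP_R(\delta=i)\le\alpha$. By~\eqref{eq:wald}, Jensen's inequality, and~\eqref{eq:com},
\begin{align*}
e^{(1-\alpha)L-f_i(Q)\bbE_Q[T]}
&\le\bbE_Q\big[e^{L\one\{\delta=i\}-S}\big]\\
&=\frac{\bbP_R(\delta=i)}{\alpha}+\bbP_R(\delta\ne i)\le2.
\end{align*}
Put $\kappa_\alpha:=1-\alpha-(\log2)/L$, which is positive for $\alpha\le1/4$ and tends to one. For such $\alpha$, taking logarithms gives
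\begin{equation}\label{eq:conv}
\frac{L}{\bbE_Q[T]}\le\frac{f_i(Q)}{\kappa_\alpha}.
\end{equation}

Now take $Q=P_i\bA_i^*$ in~\eqref{eq:conv}, and sum~\eqref{eq:ach} and~\eqref{eq:conv} over $i$ with weights $\lambda_i$. As $\alpha\to0^+$,
\begin{align}
V-o(1)&\le\inf_{\uA\in\SA}u_\alpha(\Phi^*,\uA)\le u_\alpha(\Phi^*,\uA^*)\notag\\
&\le\sup_{\Phi\in\SD}u_\alpha(\Phi,\uA^*)\le\frac V{\kappa_\alpha}.\label{eq:sandwich}
\end{align}
Thus all the limits in Definition~\ref{def:ne} exist and equal $V$.
\end{proof}

\begin{remark}
The tail bound in~\cite[Lemma~4]{PLT} takes effect only after about $L/(2B^*)$ samples, where $B^*$ is the least Bhattacharyya distance between laws of different hypotheses. Since $2B^*<D_i$, that bound misses the correct constant, which must then be recovered by limit arguments. The bound from~\eqref{eq:chain} takes effect after about $L/r$ samples for any $r<D_i$. It therefore gives integrability, the correct constant, and uniformity together.
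\end{remark}

\section{Extension to the Adversary Non-awareness Setting}\label{sec:na}

The bounds~\eqref{eq:error}--\eqref{eq:conv} hold for any nonempty, compact, pairwise disjoint sets $\calQ_i$ of fully supported laws. In this generality, they also give the performance of the test against each individual law. In particular, they recover~\cite[Lemma~5]{PLT}.

\begin{proposition}\label{prop:unif}
For every $i\in[M]$, we have $L/\bbE_Q[T^*]\to f_i(Q)$ as $\alpha\to0^+$, uniformly over $Q\in\calQ_i$.
\end{proposition}

\begin{proof}
Since $f_i$ is bounded, \eqref{eq:conv} gives the uniform upper bound. For the lower bound, fix $\varepsilon>0$ and cover $\calQ_i$ by finitely many nonempty compact sets of the form
\[
\calK=\{Q\in\calQ_i:k\varepsilon\le f_i(Q)\le(k+1)\varepsilon\}.
\]
Part~2 applies, with the test unchanged, when $Q$ ranges over $\calK$ and $D_i$ is replaced by $\min_{\calK}f_i$. Hence
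\[
\liminf_{\alpha\to0^+}\ \inf_{Q\in\calK}\Big(\frac{L}{\bbE_Q[T^*]}-f_i(Q)\Big)\ge-\varepsilon.
\]
The cover is finite and $\varepsilon$ is arbitrary, so the claim follows.
\end{proof}

Suppose now that the adversary must choose a single channel from $\hSA:=\bigcap_i\calA_i$, which we assume nonempty and compact. The possible laws under $H_i$ form the compact set
\[
\calQ_i':=\{P_i\bA:\bA\in\hSA\}\subseteq\calQ_i.
\]
Define the strategy set $\hSD$, the functions $f_i'$, and the test $\Phi'$ in the same way as $\SD$, $f_i$, and $\Phi^*$, with $\calQ_i'$ in place of $\calQ_i$. The payoff is $\hat u_\alpha(\Phi,\bA):=u_\alpha(\Phi,(\bA,\ldots,\bA))$. For $M=2$, this is the game of~\cite[Section~V]{PLT}. Let
\[
v(\bA):=\sum_{i=1}^M\lambda_if_i'(P_i\bA),
\]
and let $\bA'$ minimize this continuous function over $\hSA$.

\begin{proposition}\label{prop:na}
The profile $(\Phi',\bA')$ is an asymptotic Nash equilibrium of the non-aware game, with limiting payoff $v(\bA')$.
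\end{proposition}

\begin{proof}
Apply the preceding results to the sets $\calQ_i'$. Parts~1 and~2 give $\Phi'\in\hSD$. By Proposition~\ref{prop:unif}, $\hat u_\alpha(\Phi',\cdot)\to v$ uniformly on $\hSA$, so $\inf_{\bA}\hat u_\alpha(\Phi',\bA)\to v(\bA')$. By~\eqref{eq:conv}, $\hat u_\alpha(\Phi,\bA')\le v(\bA')/\kappa_\alpha$ for all $\Phi\in\hSD$ and $\alpha\le1/4$. We conclude as in~\eqref{eq:sandwich}.
\end{proof}

\begin{remark}
The payoff stated in~\cite[Proposition~6]{PLT} against a channel $\bA$ is at least $v(\bA)$. By~\eqref{eq:conv}, tests in $\hSD$ can attain it only when the two agree. The test proposed there stops when a minimum over channels of the larger of two divergences reaches the threshold. This does not by itself ensure that either condition in its decision rule holds. We do not use that proposition.
\end{remark}

\section{Conclusion}\label{sec:con}

We have proved the equilibrium theorem of~\cite{PLT} from one inequality on types, used twice, and Wald's lower bound. Uniformity over the adversary's strategies comes from the positive divergence between two disjoint compact sets. The same argument settles the non-aware game. Because the exponent $\eta$ is obtained by compactness, the proof gives no explicit rate of convergence, and it does not address exact equilibria at a fixed $\alpha$.

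\begin{thebibliography}{99}

\bibitem{PLT}
J.~Pan, Y.~Li, and V.~Y.~F. Tan, ``Asymptotic Nash equilibrium for the $M$-ary sequential adversarial hypothesis testing game,'' arXiv:2206.09620, 2022.

\bibitem{Wald}
A.~Wald, ``Sequential tests of statistical hypotheses,'' \emph{Ann. Math. Statist.}, vol.~16, no.~2, pp. 117--186, 1945.

\bibitem{Schwarz}
G.~Schwarz, ``Asymptotic shapes of Bayes sequential testing regions,'' \emph{Ann. Math. Statist.}, vol.~33, no.~1, pp. 224--236, 1962.

\bibitem{Chernoff}
H.~Chernoff, ``Sequential design of experiments,'' \emph{Ann. Math. Statist.}, vol.~30, no.~3, pp. 755--770, 1959.

\bibitem{GK}
A.~Garivier and E.~Kaufmann, ``Optimal best arm identification with fixed confidence,'' in \emph{Proc. Conf. Learning Theory}, 2016, arXiv:1602.04589.

\bibitem{HTK}
M.~Haghifam, V.~Y.~F. Tan, and A.~Khisti, ``Sequential classification with empirically observed statistics,'' arXiv:1912.01170, 2019.

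\bibitem{Hoeffding}
W.~Hoeffding, ``Asymptotically optimal tests for multinomial distributions,'' \emph{Ann. Math. Statist.}, vol.~36, no.~2, pp. 369--401, 1965.

\bibitem{MBDP}
E.~Modak, M.~Bakshi, B.~K. Dey, and V.~M. Prabhakaran, ``Sequential adversarial hypothesis testing,'' arXiv:2511.10181, 2025.

\bibitem{ARR}
S.~Agrawal, A.~Ram, and A.~Ramdas, ``On stopping times of power-one sequential tests: Tight lower and upper bounds,'' arXiv:2504.19952, version of December 2026.

\bibitem{Shekhar}
S.~Shekhar, ``Optimal anytime-valid tests for composite nulls,'' arXiv:2512.20039, 2025.

\bibitem{DS}
R.~Degenne and G.~Serr\'e, ``The optimal rates of sequential testing and bandit identification,'' arXiv:2612.05673, 2026.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\end{thebibliography}

\end{document}
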